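# The Cost of Undirected Elimination on Functions of Unitation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal elimination of fitness functions solves generalized OneMax with $O(n/\lg n)$ uniformly random samples, which is the best possible order. Anil and Wiegand took this as a hint that the choice of samples may matter less than is usually thought. We determine how far their result extends when fitness is an arbitrary known function of the hamming distance to a hidden, unique optimum in $\{0,1\}^n$.

For every such class we give a formula, correct up to absolute constant factors, for the expected number of random samples needed to rule out every candidate except the optimum and its complement. No sample sequence fixed in advance does better by more than a constant factor. We then show that the largest ratio between this number and the black-box complexity of the class is $\Theta(n\ln\ln n/\ln n)$. A class with three fitness values attains this ratio.

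## Categories and Subject Descriptors

F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

## General Terms

Theory, Algorithms, Performance

## Keywords

Black-box optimization, elimination of functions, functions of unitation, non-adaptive search

## 1. INTRODUCTION

A black-box algorithm has to decide where to sample, and it has to draw conclusions from the values it receives. Anil and Wiegand [1] separated these tasks. Their method, optimal elimination of fitness functions (OEFF), discards every function in the problem class that contradicts an observed value. It leaves no information unused, so its performance depends only on the samples it is given.

On generalized OneMax, they found that uniformly random samples already meet the black-box lower bound of order $n/\lg n$ [6]. They cautiously suggested that the sampling method may be less influential than is commonly believed, and that the speed of elimination depends on the variation among fitness values.

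These observations lead to three questions. What kind of variation determines the speed? Could a carefully designed list of samples beat random ones? How much is gained by directing each sample according to the earlier values?

In this paper, we answer them for all classes in which fitness is a function of the distance to a hidden, unique optimum. These include OneMax, Needle, and the Jump, Plateau and Cliff functions of every size. We attach three parameters $q$, $\lambda$ and $h$ to a class. We prove that random sampling reduces the candidates to the optimum and possibly its complement after

$$\Theta\!\left(\frac{\ln(1+n\lambda/h)}{q\lambda}\right)$$

samples in expectation, and that every undirected (non-adaptive) method needs as many, up to a constant factor. When $h/\ln(e/q)\to\infty$, we also find the leading constant for success with high probability. After relating these results to existing analysis, we show that the largest factor that directing the samples can save is $\Theta(n\ln\ln n/\ln n)$.

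As in [1], the class is known, fitness is free of noise, and only evaluations of the target are counted. We make no claim that elimination can be computed efficiently.

## 2. ELIMINATION ON FUNCTIONS OF UNITATION

*Definition 1.* A *profile* is a function $g:\{0,\dots,n\}\to\mathbb R$ with $g(0)>g(k)$ for all $k\ge1$. Its class consists of the functions

$$f_z(x)=g(|x\oplus z|),\qquad z\in\{0,1\}^n,$$

where $|x\oplus z|$ is the hamming distance. We call this distance the *level* of $x$.

Let $f_z$ be the target. A function *survives* a sample sequence if it agrees with $f_z$ on every sample. We write $K_d$ for the set of functions whose solution is at distance $d$ from $z$.

*Definition 2.* A sample sequence *settles* $f_z$ if no function in $K_1\cup\dots\cup K_{n-1}$ survives. The sequence is *undirected* if it is chosen, possibly at random, independently of the target. We write $T$ for the number of independent uniform samples needed to settle the target.

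Once the target is settled, only $z$ and its complement can remain, so two more evaluations reach the optimum. We also treat the original stopping rule of OEFF, which on these classes waits for a single survivor. Its running time is denoted $T^*$. By symmetry, the distributions of $T$ and $T^*$ do not depend on $z$.

Throughout, $n$ exceeds an absolute constant. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The profile may depend on $n$ in any way.

### 2.1 Three Parameters of a Profile

The level $D$ of a uniform sample has distribution $b(k)=\binom nk2^{-n}$. The parities of all sample levels together reveal only one bit about $z$, so we measure variation within each parity.

*Definition 3.* For each parity, fix a most likely value of $g(D)$ given that parity, and call it the *background* value. A level is *informative* if its value differs from the background value of its parity. Let $A$ be the set of informative levels, and put

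$$q=\Pr(D\in A),\qquad \lambda=\ln\frac{n+2}{n+1+\lg q}.$$

Level 0 is informative, so $q\ge2^{-n}$ and $\lambda\le\ln(n+2)$. The third parameter measures how well an informative value distinguishes its level from nearby levels.

*Definition 4.* Let $w=\lceil\lambda^{-1/2}\rceil$. Divide the levels of each parity, in increasing order, into *blocks* of $w$ levels; the last block may be shorter. The *cell* $U(k)$ consists of the levels in the block of $k$ that have value $g(k)$. Put $\rho(k)=|U(k)|/w$ and

$$h=1+\mathrm E\left[\ln\frac1{\rho(D)}\,\middle|\,D\in A\right],\qquad \Phi=\frac{\ln(1+n\lambda/h)}{\lambda}.$$

Thus $1\le h\le1+\ln w$ and $\Phi\le n/h$. We will prove that $\mathrm E\,T=\Theta(\Phi/q)$.

Write $t=\ln(e/q)$ and $r(k)=|k-n/2|$. The definition of $\lambda$ gives $\lambda\ge t/(n+2)$. We call a level $k$ *central* if $r(k)\le n/4$. Hoeffding's inequality [8] and the identity $b(k+1)/b(k)=(n-k)/(k+1)$ give

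$$\Pr(r(D)\ge a)\le2e^{-2a^2/n},\tag{1}$$

$$\left|\ln\frac{b(k)}{b(l)}\right|\le\frac{C|k-l|\,(r(k)+|k-l|)}{n}\qquad\text{for }k,l\in[n/5,4n/5].\tag{2}$$

The proofs distinguish two kinds of profile. A profile is *dense* if $q\ge e^{-n/100}$. In that case

$$\frac t{2n}\le\lambda\le\frac{2t}n<1,\qquad w=\Theta\big(\sqrt{n/t}\big),\qquad \Pr(D\text{ is not central})\le qe^{-n/10}.\tag{3}$$

Otherwise the profile is *sparse*. Then $\lambda\ge1/100$, so $w$ and $h$ are bounded and $\Phi=\Theta(\lambda^{-1}\ln n)$.

For a sparse profile, let $\kappa=\max_{k\in A}\min(k,n-k)$. Since $b(\kappa)\le q$, we have $\kappa\le(1/2-c)n$. Hence $b(k-1)\le(1-c)b(k)$ for $1\le k\le\kappa$, and $b(\kappa)\ge cq$. Moreover,

$$\lambda\le\ln\frac{n+2}{\kappa+1}\le C\lambda.\tag{4}$$

The first inequality follows from $2^nq\ge\binom n\kappa\ge2^\kappa$. For the second, use $2^nq\le2(en/\kappa)^\kappa$, read as 2 when $\kappa=0$. This gives $n+1+\lg q\le C\sqrt{(n+2)(\kappa+1)}$, so the middle term of (4) is at most $2\lambda+C=O(\lambda)$.

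### 2.2 One Sample Seen From Two Solutions

Fix strings $z,z'$ at distance $d$, where $1\le d\le n-1$. Let $D$ and $D'$ be the distances from a uniform sample to $z$ and $z'$. The pair $(D,D')$ has the same distribution as $(D',D)$. Write

$$P_d(k,l)=\Pr(D'=l\mid D=k),\qquad \delta=\min(d,n-d),\qquad s=\lambda\delta.$$

For dense profiles, (3) gives $s\le t$.

We call $d$ *aligned* if $d$ is even or the two background values are equal. For aligned $d$, the conditions $D\in A$ and $g(D')=g(D)$ imply $D'\in A$. For other $d$, agreement requires one of the two levels to be informative, so

$$\Pr(g(D')=g(D))\le2q\qquad\text{if $d$ is not aligned.}\tag{5}$$

LEMMA 1. *The following hold.*

*(a) $P_d(k,\cdot)$ is unimodal on the levels with the parity of $k+d$. If $k$ is central, its maximum is at most $C/\sqrt\delta$.*

*(b) If $k$ and $k+2j$ are central and $1\le j\le\sqrt\delta$, then $\sum_l\min\{P_d(k,l),P_d(k+2j,l)\}\ge c$.*

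*(c) With $\beta=\sqrt{1-4r(k)^2/n^2}$, we have $\Pr(r(D')\ge r(k)\mid D=k)\le\beta^d+\beta^{n-d}$.*

*(d) Given $D=k$, the difference $D'-k$ has mean $d(1-2k/n)$ and variance at most $d$.*

PROOF. Given $D=k$, we have $D'=k+d-2X$. Here $X$ counts the marked items in $d$ draws without replacement from $n$ items, of which $k$ are marked. This hypergeometric distribution is unimodal, with mean $\mu=dk/n$ and variance at most $d/4$. This proves (d).

Since $P_{n-d}(k,l)=P_d(k,n-l)$, we may assume $d\le n/2$ in (a) and (b). Let $p_N$ be the probability function of the binomial distribution with parameters $N$ and $k/n$. Then

$$\Pr(X=i)=p_d(i)\,p_{n-d}(k-i)/p_n(k).$$

For central $k$, Stirling's formula shows that this is always at most $C/\sqrt d$. It is at least $c/\sqrt d$ when $0\le i\le d$ and $|i-\mu|\le2\sqrt d$. The upper bound proves (a).

For (b), the level $k+d-2i$ is reached from $k$ when $X=i$, and from $k+2j$ when $X=i+j$. The mean of $X$ in the second case lies in $[\mu,\mu+j]$. Both probabilities are therefore at least $c/\sqrt d$ if $0\le i\le d-j$ and $|i-\mu|\le\sqrt d$. The integer $\min(\lfloor\mu\rfloor,d-j)$ always qualifies. For $d\ge16$, so does every integer in $[\mu-\sqrt d,\mu]$. Summing proves (b).

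For (c), assume by symmetry that $p=k/n\le1/2$. Hoeffding's bound for sampling without replacement [8, Theorems 1 and 4] gives $\Pr(X\ge d/2)\le(4p(1-p))^{d/2}=\beta^d$. This bounds the probability of $D'\le k$. Replacing $d$ by $n-d$ bounds that of $D'\ge n-k$. □

### 2.3 What One Sample Can Reveal

For the lower bound, we will give the algorithm a string $z'$ at distance $d$ from the optimum. It then knows $D'$ before it evaluates a sample. We bound the information left in the fitness value, using natural logarithms for entropy.

LEMMA 2. *For every profile and $1\le d\le n/2$,*

$$H(g(D)\mid D')\le q\,(h+C+C\lambda d).$$

PROOF. Let $Z=U(D)$ if $D\in A$, and let $Z=*$ otherwise. Since $D'$ determines the parity of $D$, the pair $(Z,D')$ determines $g(D)$. It suffices to bound $H(Z\mid D')$.

The symbol $*$ contributes at most $q$, because $-(1-p)\ln(1-p)\le p$. For the cells we use $-P\ln P\le-P\ln Q+Q$, valid for every $Q>0$. For a cell $U\subseteq A$ and a level $l$, take

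$$P=\Pr(D\in U\mid D'=l),\qquad Q=\frac{b(U)}{b(l)}\cdot\frac{e^{-|l-\min U|/a}}{3a},\qquad a=w(1+\lambda d).$$

Since $\sum_{i\in\mathbb Z}e^{-|i|/a}\le3a$, we have $\sum_lb(l)\sum_UQ\le q$. Consequently,

$$\frac{H(Z\mid D')}q\le2+\ln(3a)+\mathrm E\left[\ln\frac{b(D')}{b(D)}+\ln\frac{b(D)}{b(U(D))}+\frac{|D'-\min U(D)|}a\,\middle|\,D\in A\right].$$

Now $\ln(3a)\le\ln w+\lambda d+C$. It is enough to bound the expectations of the three terms in the bracket by $C+C\lambda d$, $h-\ln w+C$ and $C$, respectively.

For the first term, put $k^-=\min(k,n-k)$. Concavity of $\ln b$, symmetry and Lemma 1(d) give

$$\mathrm E\left[\ln\frac{b(D')}{b(k)}\,\middle|\,D=k\right]\le d\left(1-\frac{2k^-}n\right)\ln\frac{n-k^-}{k^-+1}.\tag{6}$$

*Dense profiles.* All three terms are $O(n)$, so by (3) the non-central values of $D$ contribute $O(1)$. From (1) we get $\mathrm E\,e^{r(D)^2/n}\le3$. Jensen's inequality then gives

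$$\mathrm E[r(D)^2\mid D\in A]\le n\ln(3/q)\le2nt.$$

For central $k$, the right side of (6) is at most $Cd\,r(k)^2/n^2$. Its average is at most $C\lambda d$.

By (2), the second term is at most $-\ln(w\rho(k))+Cw(r(k)+w)/n$. Its average is at most $h-\ln w+C$.

By Lemma 1(d), the numerator of the third term has expectation at most $2w+\sqrt d+Cd\sqrt\lambda$. This is $O(a)$ because $w\ge\lambda^{-1/2}$.

*Sparse profiles.* The second term is at most 0, and $w$ is bounded. The numerator of the third is at most $d+2w=O(a)$. The right side of (6) is at most

$$d\left(\ln\frac{n+2}{\kappa+1}+\kappa-k^-\right).$$

Since $b$ decays geometrically below $\kappa$ and $q\ge b(\kappa)$, the conditional mean of $\kappa-k^-$ is bounded. Inequality (4) completes the proof. □

### 2.4 What One Sample Eliminates

For the upper bound on dense profiles we need three estimates. The first says that a distant candidate seldom shares an informative point with the target.

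LEMMA 3. *For a dense profile, $\Pr(D\in A,\ D'\in A)\le Cqe^{-cs}$.*

PROOF. We may assume $s\ge1$, so that $\delta\ge n/(2t)$. By (2), there is a constant $c_0>0$ such that $b(k)\ge cn^{-1/2}e^{-t/2}$ whenever $r(k)\le c_0\sqrt{nt}$. Let $A_0$ be the set of informative levels in this range. Their total probability is at most $q=e^{1-t}$, so $|A_0|\le C\sqrt n\,e^{-t/2}$.

By the symmetry between $D$ and $D'$, we lose at most a factor of two by requiring $r(D')\ge r(D)$. By Lemma 1(c), the case $D\in A\setminus A_0$ then contributes at most

$$2q\exp(-2c_0^2t\delta/n)\le2qe^{-cs}.$$

For the remaining case, condition on $D'$ and apply Lemma 1(a) and (3):

$$\Pr(D\in A_0,\ D'\in A)\le Cq|A_0|/\sqrt\delta+qe^{-n/10}\le Cqe^{-t/4}.$$

Since $s\le t$, the lemma follows. □

The second estimate says that a candidate seldom reproduces a value whose cell is small.

LEMMA 4. *For a dense profile, let $\theta=1$ if $d$ is aligned and $\theta=1/q$ otherwise. Then*

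$$\mathrm E\left[\frac{\mathbf 1\{g(D')=g(D)\}}{\rho(D)}\,\middle|\,D\in A\right]\le C\theta\,(1+s^{-1/2}).$$

PROOF. By the symmetry between $D$ and $D'$, the left side equals

$$\frac1q\sum_lb(l)\sum_{k\in A:\ g(k)=g(l)}\frac{P_d(l,k)}{\rho(k)}.$$

Within a block, the levels in the inner sum form at most one cell, and the weights $1/\rho(k)$ of a cell add up to $w$. The inner sum is therefore at most $\sum_Ww\max_{k\in W}P_d(l,k)$, where $W$ ranges over the blocks of the relevant parity.

Set aside a block containing a mode of $P_d(l,\cdot)$, together with its two neighbours. By unimodality, the term of any other block is at most the total probability of the adjacent block on the side of the mode. These terms add up to at most 1. For central $l$, Lemma 1(a) now bounds the inner sum by

$$1+Cw/\sqrt\delta\le C(1+s^{-1/2}).$$

The inner sum is always at most $w$, so non-central $l$ contribute at most $we^{-n/10}\le1$ to the whole expression. Finally, if $d$ is aligned, only levels $l\in A$ contribute, and their total probability is $q$. □

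The third estimate handles candidates close to $z$ or to its complement.

LEMMA 5. *For a dense profile, $\Pr(g(D')\ne g(D))\ge cq\min(1,\sqrt s)$.*

PROOF. Call $k$ *typical* if $r(k)\le2\sqrt{nt}$. By (1), $D$ is atypical with probability at most $q/8$. Since $t\le1+n/100$, all levels within $O(\sqrt n)$ of a typical level are central.

We first construct a random level $D^*$ with the parity of $D$ such that, for some constant $C_0$,

$$\Pr\big(D\text{ typical},\ |D^*-D|\le2C_0w,\ g(D^*)\ne g(D)\big)\ge q/4,\tag{7}$$

and such that $\Pr(D^*=l\mid D=k)\le C/w$ for typical $k$.

Choose a constant $s_0\ge1$ for which the bound in Lemma 3 is at most $q/4$. Let $d_0$ be the least even integer that is at least $s_0/\lambda$. Then $d_0=\Theta(w^2)$.

If $d_0\le n/2$, draw $D^*$ from $P_{d_0}(D,\cdot)$. The pointwise bound is Lemma 1(a). As $d_0$ is aligned, Lemma 3 gives $\Pr(D\in A,\ g(D^*)\ne g(D))\ge3q/4$. For typical $k$, Lemma 1(d) gives $\mathrm E[\,|D^*-k|\mid D=k]\le Cw$. For large $C_0$, the conditional probability of $|D^*-k|>2C_0w$ is thus at most $1/4$. The probability in (7) is at least $3q/4-q/8-q/4$.

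If $d_0>n/2$, then $t=O(1)$, so $q\ge c$ and $w=\Theta(\sqrt n)$. Let $D^*$ be a fresh binomial level conditioned on the parity of $D$. The pointwise bound follows from $2b(l)\le C/\sqrt n$. Two independent values coincide with probability at most that of the most likely value, so

$$\Pr(g(D^*)\ne g(D))\ge q.\tag{8}$$

For large $C_0$, (1) gives $\Pr(|D^*-D|>2C_0w)\le q/4$, and (7) follows again.

By (7) and the pointwise bound, there is an integer $j$ with $|j|\le C_0w$ such that the typical levels $k$ with $g(k)\ne g(k+2j)$ have total probability at least $cq$. Write $j$ as a sum of at most $J=\lceil C_0w/\lfloor\sqrt\delta\rfloor\rceil$ non-zero integers of the same sign, each of absolute value at most $\sqrt\delta$.

For each such $k$, the value of $g$ changes in one of the corresponding steps from $k$ to $k+2j$. Some step therefore accounts for probability at least $cq/J$. By (2), $b$ varies by only a constant factor along the way. We obtain pairs $\{k,k'\}$ of central levels of equal parity with

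$$g(k)\ne g(k'),\qquad |k-k'|\le2\sqrt\delta,\qquad \sum_{\text{pairs}}\min\{b(k),b(k')\}\ge cq/J,$$

and each level belongs to at most two pairs.

Put $\varepsilon(k)=\Pr(g(D')\ne g(k)\mid D=k)$. Every value $g(l)$ differs from at least one of $g(k)$ and $g(k')$. Hence Lemma 1(b) gives $\varepsilon(k)+\varepsilon(k')\ge c$ for each pair. Summing yields $\sum_kb(k)\varepsilon(k)\ge cq/J$. Since $J\le C\max(1,s^{-1/2})$, this proves the lemma. □

### 2.5 Tight Bounds for Undirected Elimination

THEOREM 1. *For every profile, the following hold with absolute constants.*

*(a) An undirected sequence of at most $c\Phi/q$ samples settles a uniformly random target with probability less than $1/2$.*

*(b) $\mathrm E\,T=\Theta(\Phi/q)$.*

*(c) $\mathrm E\,T^*=\Theta(\Phi/q+1/\alpha)$, where $\alpha=\Pr(g(D)\ne g(n-D))$.*

PROOF. *The lower bound.* Fix $m$ samples and a distance $1\le d\le n/2$. Choose $z'$ uniformly, then choose $z$ uniformly at distance $d$ from $z'$. The target is uniform. For each sample, its distances to $z$ and $z'$ have the distribution of $(D,D')$. The vector $Y$ of observed values therefore satisfies

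$$I(z;Y\mid z')\le m\,H(g(D)\mid D').$$

Let $p$ be the probability of settling the target. On that event, $Y$ leaves at most two possibilities for $z$. Conditioning on its indicator gives $H(z\mid z',Y)\le\ln4+(1-p)\ln\binom nd$. By Lemma 2,

$$p\ln\binom nd\le mq\,(h+C+C\lambda d)+\ln4.\tag{9}$$

Averaging extends (9) to random undirected sequences. If $p\ge1/2$, it follows that

$$m\ge\frac{c\,d\ln(n/d)}{q\,(h+\lambda d)}.$$

Take $d=\min(\lfloor n/2\rfloor,\lceil h/\lambda\rceil)$.

- If $h/\lambda\ge\lfloor n/2\rfloor$, then $m\ge cn/(qh)$, and $\Phi\le n/h$.
- If $1\le h/\lambda<\lfloor n/2\rfloor$, then $m\ge c\ln(n/d)/(q\lambda)$, and $1+n\lambda/h\le1+2n/d\le(n/d)^3$.
- If $h/\lambda<1$, then $m\ge c\ln n/(q\lambda)$, and $1+n\lambda/h\le n^2$.

In each case $m\ge c\Phi/q$. This proves (a) and the lower bound in (b).

*The upper bound.* Let $\Gamma$ be a large constant, chosen last. Put $M=\lceil\Gamma\Phi\rceil$ and $m=\lceil M/q\rceil$. For a candidate in $K_d$, write $L=\delta\ln(en/\delta)$, so that $|K_d|\le e^L$. We aim to bound its survival probability by $e^{-2L}$, which suffices because

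$$\sum_{d=1}^{n-1}|K_d|e^{-2L}\le\sum_{d=1}^{n-1}\binom nd^{-1}=O(1/n).\tag{10}$$

*Sparse profiles.* Choose an informative level $k^*\in\{\kappa,n-\kappa\}$. We use the first $m$ samples together with the first $M$ samples at level $k^*$. Since $b(k^*)\ge cq$, these all occur among the first $Cm$ samples with probability at least $9/10$.

If $d$ is aligned, surviving a sample at level $k^*$ requires $D'\in A$, and hence $r(D')\ge r(k^*)$. In Lemma 1(c), we have $\beta^2\le\min(1-c,4e^{-\lambda})$, by (4) and $\kappa\le(1/2-c)n$. One such sample is therefore survived with probability at most

$$\beta^\delta+\beta^{n-\delta}\le\beta^{\delta/2}\le e^{-c\lambda\delta}.$$

All $M$ are survived with probability at most $e^{-c\Gamma\delta\ln n}\le e^{-2L}$. If $d$ is not aligned, (5) gives the bound $2^{-m}\le e^{-2L}$, since $m\ge e^{n/100}$.

*Dense profiles.* We use the first $m$ samples together with the first $M$ informative samples. These all occur among the first $10m$ samples with probability at least $9/10$. The levels $D_1,\dots,D_M$ of the informative samples are independent copies of $D$ conditioned on $A$.

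We first compare $L$ with $\Phi$. Let $\varphi(y)=y\ln(1+n\lambda/y)$. This function is increasing, $\varphi(y)/y$ is decreasing, and $\varphi(1)\ge\ln(3/2)$. We have $L\le2\varphi(s)/\lambda$ and $\Phi=\varphi(h)/(h\lambda)$. For $s\le1$, also $\varphi(s)\le s(\varphi(1)+\ln(1/s))$. With $\sigma=1+\ln(1+1/s)$, it follows that

$$L\le2\Phi\max(h,s),\qquad\text{and}\qquad L\le C\Phi hs\sigma\quad\text{if }s\le1.\tag{11}$$

We also get $h\Phi\ge\varphi(1)/\lambda\ge cw^2$.

For $h\ge2$ and $0<\eta<1$, let $G_\eta$ be the event

$$\sum_{i=1}^M\ln\frac1{\rho(D_i)}\ge(1-\eta)M(h-1).$$

The summands lie in $[0,\ln w]$ and have mean $h-1$. By Chebyshev's inequality, $G_\eta$ fails with probability at most $2\ln w/(\eta^2Mh)$. Markov's inequality, applied to the product of $M$ independent copies of the variable in Lemma 4, gives

$$\Pr(\text{the candidate survives and }G_\eta\text{ holds})\le\left[C\theta(1+s^{-1/2})e^{-(1-\eta)(h-1)}\right]^M.\tag{12}$$

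Let $G=G_{1/2}$ if $h\ge2$, and let $G$ be the sure event otherwise. This event does not depend on the candidate. Since $Mh\ge c\Gamma w^2$, it has probability at least $9/10$ for large $\Gamma$. Fix a large constant $C_1$, independent of $\Gamma$, and distinguish three cases.

*Case 1: $s\ge\max(h,C_1)$.* Here $L\le2\Phi s$. If $d$ is aligned, Lemma 3 bounds the survival probability by $e^{-cMs}$. Otherwise we use $1/q\ge t\ge s\ge4$, and (5) gives the bound $2^{-m}\le2^{-Ms}$.

*Case 2: $h\ge\max(s,C_1\sigma)$.* Here $L\le2\Phi h$. If $\theta\le e^{h/4}$, the right side of (12) is at most $e^{-Mh/8}$. Otherwise $d$ is not aligned and $1/q>e^{h/4}$. Then (5) gives the bound $2^{-m}\le2^{-Mh/4}$.

*Case 3: neither condition holds.* Then $h\le C_1\sigma$ and $s\le2C_1$. Since $s\sigma^2\le C\sqrt s$ for $s\le1$, (11) gives $L\le C\Phi\min(1,\sqrt s)$. By Lemma 5, the first $m$ samples are survived with probability at most $\exp(-cM\min(1,\sqrt s))$.

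For large $\Gamma$, each case bounds the probability of survival together with $G$ by $e^{-2L}$.

For both kinds of profile, (10) now shows that $Cm$ samples settle the target with probability at least $1/2$. Consecutive batches of this size are independent, so $\mathrm E\,T=O(m)$. Also $\Phi\ge c$, by $h\Phi\ge cw^2$ for dense profiles and by $\lambda\le\ln(n+2)$ for sparse ones. Hence $m=O(\Phi/q)$, which proves (b).

Finally, each sample eliminates the complement of $z$ with probability $\alpha>0$. Thus $T^*$ is the maximum of $T$ and a geometric variable with mean $1/\alpha$. This proves (c). □

When informative values locate their levels well, the same estimates give the leading constant.

THEOREM 2. *Consider a sequence of profiles with $h/\ln(e/q)\to\infty$. Put $m_0=n\ln2/(qh)$ and fix $0<\eta<1$. Then $(1+\eta)m_0$ uniform samples settle the target with probability $1-o(1)$. An undirected sequence of at most $(1-\eta)m_0$ samples settles a uniformly random target with probability at most $1-\eta+o(1)$.*

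PROOF. Since $h=O(\ln n)$ and $t=o(h)$, the profiles are eventually dense. The second claim follows from (9) with $d=\lfloor n/2\rfloor$, as $\lambda d\le t$.

For the first claim, take $M=\lceil(1+\eta/2)n\ln2/h\rceil$ and $m=\lceil M/q\rceil$. By Chebyshev's inequality, with probability $1-o(1)$ the available samples include $M$ informative ones and $G_{\eta/10}$ holds.

If $s\ge e^{-\eta h/10}$, then (12), with $\eta/10$ in place of $\eta$, is eventually at most

$$e^{-(1-\eta/5)hM}\le2^{-(1+\eta/5)n}.$$

These candidates contribute $o(1)$ in total.

For all other candidates, $s=o(1)$ uniformly and $h\le10\sigma/\eta$. Since $\Phi\le n/h\le2M$, (11) gives $L=o(M\sqrt s)$. Lemma 5 bounds the probability of surviving the first $m$ samples by $e^{-2L}$, and (10) applies. □

### 2.6 Example Classes

Table 1 lists several consequences. OneMax has $g(k)=n-k$. The Jump profile keeps this value at level 0 and at $v$ consecutive middle levels, and is zero elsewhere. Needle is zero except at level 0. In these three cases every informative cell is a single level, so $h=1+\ln w$.

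| Class | $q$ | $h$ | $\mathrm E\,T$ |
|---|---|---|---|
| OneMax | $1$ | $\ln n$ | $n/\ln n$ |
| Jump, $1\le v\le\sqrt n$ | $v/\sqrt n$ | $\ln n$ | $n^{3/2}/(v\ln n)$ |
| Ball, dense | $\Pr(D\le\kappa)$ | $1$ | $n\ln(1+t)/(qt)$ |
| Ball, sparse | $b(\kappa)$ | $1$ | $\ln n/(q\ln(n/\kappa))$ |
| Needle | $2^{-n}$ | $1$ | $2^n$ |

**Table 1: Parameters and expected numbers of random samples, up to constant factors. Here $t=\ln(e/q)$.**

The *ball* profile of radius $\kappa$, for $1\le\kappa\le n/2-2$, has value 2 at level 0, value 1 at levels $1,\dots,\kappa$, and value 0 elsewhere. We take 0 as its background value, so $q=\Pr(D\le\kappa)$.

We check that $h=O(1)$ for a dense ball. By (1), $r(\kappa)\le\sqrt{nt}$, and then (2) gives $q\ge cw\,b(\kappa)$. An informative level has $\rho=1$ unless it lies in the block of level 0 or in one of at most two blocks cut by the boundary. The block of level 0 is negligible by (3). A cut block with $i$ informative levels contributes at most $i\ln(w/i)\,b(\kappa)/q=O(1)$ to $h$.

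## 3. THE BOUNDS AND EXISTING ANALYSIS

For OneMax, undirected elimination is the coin-weighing problem. Erdős and Rényi [7] proved the lower bound $(2-o(1))n/\lg n$ and showed that random weighings attain the right order. Lindström [9] and Cantor and Mills [4] attained the constant 2, and Doerr *et al.* [5] obtained it with uniform samples. This is the case $q\to1$, $h\sim\frac12\ln n$ of Theorem 2.

Buzdalov *et al.* [3] analyzed directed search on Jump classes. They found complexity $n+\Theta(\sqrt n)$ when only the optimum and the middle one or two levels are visible. Table 1 shows that undirected search on the same class takes $\Theta(n^{3/2}/\ln n)$ samples.

In statistics, Barbier *et al.* [2] treat general fixed functions of a normalized inner product, with a number of samples proportional to $n$. Niles-Weed and Zadik [11] give conditions, for a fixed finite set of answers, under which the threshold for approximate recovery is the entropy of the target divided by the entropy of one answer. Theorem 1 concerns exact recovery and holds uniformly over profiles that vary with $n$. We know of no earlier result of this kind.

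Several ingredients of our proofs are established techniques. Giving the algorithm a string at a prescribed distance from the target is used for sparse regression by Mazumdar and Sangwan [10]. Counting survivors only on a typical event is the conditional first moment method (see, for example, [11]). Lemma 3 is a version of small-set expansion [12] for symmetric sets and a fixed distance.

## 4. DIRECTING THE SAMPLES

Let $B$ be the black-box complexity of the class. This is the least worst-case expected number of evaluations that a randomized algorithm needs to evaluate the optimum. We compare it with $\mathrm E\,T$.

### 4.1 Directed search without a table

An undirected method must find each informative sample afresh. A directed method can find one change of fitness and reuse it for every bit. Algorithm 1 adapts this idea from the treatment of the extreme Jump function in [3].

**Algorithm 1** Directed search for an arbitrary profile

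1. Evaluate uniformly random pairs of strings of equal parity until the two values in a pair differ.
2. Join the pair by a shortest path of two-bit flips. By bisection, find consecutive strings $x,y$ on it with different values. Let $i,j$ be the positions in which they differ.
3. For each position $k\notin\{i,j\}$, evaluate $x$ with bits $i$ and $k$ flipped. Let $S$ contain $i$, $j$, and those $k$ for which the value equals that of $y$.
4. Evaluate $x$ with the positions in $S$ flipped, and then the complement of this string.

LEMMA 6. *For every profile,*

$$c\left(\frac1q+\frac n{\ln n}\right)\le B\le\frac2q+n+\lceil\lg n\rceil.$$

PROOF. The argument for (8) applies to every profile, so Step 1 uses at most $2/q$ evaluations in expectation. Step 2 uses at most $\lceil\lg n\rceil$.

Since $x$ and $y$ have different levels, bits $i$ and $j$ of $x$ are both correct or both wrong. Flipping $i$ and $k$ gives the level of $y$ if these two bits have the same status, and the level of $x$ otherwise. Thus $S$ is exactly the set of correct bits or exactly the set of wrong bits, and Step 4 evaluates $z$. Steps 3 and 4 use $n$ evaluations together.

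For the lower bound, it suffices to consider a deterministic algorithm and a uniform target. For each of the two parities of $z$, answering every sample with its background value produces a fixed sample sequence. The probability that one of the first $m$ points of either sequence is informative is at most $2mq$. If none is, the actual run follows one of these sequences and has not evaluated the optimum. Hence

$$B\ge\sum_{m\ge0}\max(0,1-2mq)\ge\frac1{4q}.$$

The bound $B\ge cn/\ln n$ is the counting argument of [6]: the decision tree has at most $n+1$ children per node and must contain all $2^n$ solutions. □

### 4.2 The largest possible gain

THEOREM 3. *Over all profiles on $n$ bits,*

$$\max_g\frac{\mathrm E\,T}{B}=\Theta\!\left(\frac{n\ln\ln n}{\ln n}\right).$$

*There is a three-valued profile with $B=\Theta(n)$ for which every undirected sequence needs $\Omega(n^2\ln\ln n/\ln n)$ samples to settle a uniformly random target with probability $1/2$.*

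PROOF. Theorem 1 and $h\ge1$ give

$$\mathrm E\,T\le\frac{Cn}q\cdot\frac{\ln(1+n\lambda)}{n\lambda}.$$

If $q\ge n^{-1/2}$, this is $O(n^{3/2})$, and $B\ge cn/\ln n$ bounds the ratio by $O(\sqrt n\ln n)$. Otherwise $n\lambda\ge\frac14\ln n$. Since $\ln(1+y)/y$ is decreasing and $B\ge c/q$, the ratio is $O(n\ln\ln n/\ln n)$.

For the example, take the ball with the largest radius $\kappa$ such that $q\le1/n$. By (1), $\kappa\ge n/4$. Thus $b(\kappa+1)\le3b(\kappa)$, and maximality gives $q>1/(4n)$. Lemma 6 now gives $B=\Theta(n)$.

This profile is dense, with $\lambda=\Theta(n^{-1}\ln n)$, and $h=O(1)$ by Section 2.6. Hence $\Phi/q=\Theta(n^2\ln\ln n/\ln n)$. Theorem 1(a) and (b) complete the proof. □

## 5. DISCUSSION

### 5.1 What limits elimination

On these classes, the suggestion in [1] is correct for undirected methods: designing the samples saves at most a constant factor. Directing them can save a nearly linear factor.

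The entropy of a fitness value does not by itself determine the cost. In the example of Theorem 3, one value has entropy $\Theta(n^{-1}\ln n)$, which suggests $n^2/\ln n$ samples. The extra factor $\ln\ln n$ arises because the problem stays just as hard when the algorithm is given a string at distance $\Theta(n/\ln n)$ from the optimum.

Nor is it enough to study $K_2$, as [1] does for OneMax. In the same example, Lemma 5 shows that $O(n^{3/2}\sqrt{\ln n})$ samples empty $K_2$ with high probability, long before the target is settled.

### 5.2 The role of the assumptions

The allowance for the complement is necessary in Theorem 3. If $g(0)=n$ and $g(k)=|k-n/2|$ otherwise, then $B=O(n)$ but $\alpha=2^{1-n}$. The original stopping rule therefore takes $\Theta(2^n)$ random samples.

The restriction to unitation also cannot be dropped. Suppose fitness is the length of the common prefix with $z$. Two targets differing only in the last bit agree on all but two points. Undirected search then needs $\Omega(2^n)$ samples, while $n+1$ directed evaluations suffice.

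Knowledge of the profile matters little for directed search. Algorithm 1 never consults $g$. By Lemma 6, it is within a factor $O(\ln n)$ of optimal for every profile, and within a constant factor when $q\le1/n$.

## 6. FUTURE WORK

For $q>1/n$, Lemma 6 leaves a gap of up to a logarithmic factor in the directed complexity of an individual class. This does not affect Theorem 3, but a formula for $B$ comparable to Theorem 1 would be of interest. We have also not determined the leading constant outside the range of Theorem 2, or whether undirected elimination can achieve the same bounds without knowing the profile.

## 7. REFERENCES

[1] G. Anil and R. P. Wiegand. Black-box search by elimination of fitness functions. In *Foundations of Genetic Algorithms X*, pages 67–78. ACM, 2009.

[2] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *Proceedings of the National Academy of Sciences*, 116(12):5451–5460, 2019.

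[3] M. Buzdalov, B. Doerr, and M. Kever. The unrestricted black-box complexity of jump functions. *Evolutionary Computation*, 24(4):719–744, 2016.

[4] D. G. Cantor and W. H. Mills. Determination of a subset from certain combinatorial properties. *Canadian Journal of Mathematics*, 18:42–48, 1966.

[5] B. Doerr, D. Johannsen, T. Kötzing, P. K. Lehre, M. Wagner, and C. Winzen. Faster black-box algorithms through higher arity operators. In *Foundations of Genetic Algorithms XI*. ACM, 2011. arXiv:1012.0952.

[6] S. Droste, T. Jansen, and I. Wegener. Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory of Computing Systems*, 39(4):525–544, 2006.

[7] P. Erdős and A. Rényi. On two problems of information theory. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 8:229–243, 1963.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

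[9] B. Lindström. On a combinatory detection problem I. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 9:195–207, 1964.

[10] A. Mazumdar and N. Sangwan. Exact recovery of sparse binary vectors from generalized linear measurements. arXiv:2502.16008, 2025.

[11] J. Niles-Weed and I. Zadik. It was "all" for "nothing": sharp phase transitions for noiseless discrete channels. arXiv:2102.12422, 2021.

[12] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
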